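# A Sharp Threshold for Finding Strongly Knit Clusters with a Single Champion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Schreiber, Stanton, and Tarjan showed how to find all $(\alpha,\beta)$-clusters that have a $\rho$-champion when $\beta>\frac12+\frac{\rho+\alpha}{2}$. We prove that for fixed rational $0<\alpha<\beta\le1$ and $\rho\ge0$, the exact threshold for this problem is $\beta=\frac{1+\alpha}{2}$, whatever the value of $\rho$.

Above the threshold, a graph with $n$ vertices, $m$ edges, and maximum degree $\Delta$ has $O(n)$ such clusters of all sizes together, and a deterministic algorithm finds them in time $O(m\Delta)$. At the threshold, their maximum number is $n^{2+o(1)}$, and they can still be found in polynomial time. Below it, their maximum number is $n^{\Theta(\log n)}$, and under the Exponential Time Hypothesis no polynomial-time algorithm can even decide whether one exists.

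## 1. Introduction

Communities in a social network overlap, and many people belong to none. The $(\alpha,\beta)$-clusters of [Mishra et al. 08] allow for both facts. A set $C$ of vertices is such a cluster if each member is adjacent to at least $\beta|C|$ members and each nonmember is adjacent to at most $\alpha|C|$ members.

A graph can have superpolynomially many clusters, so some restriction is needed if all are to be listed. Mishra et al. ask that the cluster have a *$\rho$-champion*, that is, one member with at most $\rho|C|$ neighbors outside $C$. The other members may have arbitrarily large degrees. Their main theorem [Mishra et al. 08, Theorem 6.3] says that if

$$\beta>\frac12+\frac{\rho+\alpha}{2},\tag{1.1}$$

then the championed clusters of a given size $s$ can be found in time $O(m^{0.7}n^{1.2}+sn^{2+o(1)})$. With a slightly larger gap they treat all sizes, obtaining $O(n\log n)$ clusters and time $O(n^2\Delta\log\Delta)$.

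Condition (1.1) asks a great deal of the champion. For $\alpha=0.5$ and $\beta=0.8$ it requires $\rho<0.1$. For no choice of $\alpha$ and $\beta$ does it admit a champion who has $|C|$ friends elsewhere. This paper determines how much of the condition is necessary.

### 1.1. Contributions

We show that the term $\rho$ can be deleted from (1.1), and that what remains is the exact threshold. Fix rational numbers $0<\alpha<\beta\le1$ and $\rho\ge0$, where $\rho$ may exceed 1. Our results on $(\alpha,\beta)$-clusters with $\rho$-champions, of all sizes together, are as follows.

| Range | Maximum number of clusters | Deterministic time to list them |
|---|---|---|
| $\beta>\frac{1+\alpha}2$ | $\Theta(n)$ (Proposition 4.3) | $O(m\Delta)$ (Theorem 6.2) |
| $\beta=\frac{1+\alpha}2$ | $n^{2+o(1)}$ (Propositions 4.6 and 5.1) | polynomial (Theorem 6.5) |
| $\beta<\frac{1+\alpha}2$ | $n^{\Theta(\log n)}$ (Proposition 5.3) | $n^{\Theta(\log n)}$ |

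The upper bounds in the last row are due to [Arora et al. 12]. In that range the size of the output is not the only obstacle. Under the Exponential Time Hypothesis (ETH), deciding whether there is any championed cluster takes time $n^{\tilde\Omega(\log n)}$, even for $\rho=0$ (Proposition 5.4).

In the first row, the clusters of a given size $s$ are found in time $O(ns\Delta)$. Thus for fixed parameters the wider range comes with smaller running-time bounds than those of Mishra et al., although our constant factors are much larger. Under the Strong Exponential Time Hypothesis (SETH), the bound $O(m\Delta)$ cannot be replaced by $O((m\Delta)^{1-\epsilon})$ for any $\epsilon>0$ (Proposition 6.3).

Finally, we let $\rho$ grow. For fixed $\alpha,\beta$ above the threshold and all sufficiently large $\rho\le\sqrt n$, the maximum number of championed clusters is $n\,2^{\Theta(\log^2\rho)}$ (Proposition 5.5). A randomized algorithm lists them in polynomial time whenever $\rho\le 2^{O(\sqrt{\log n})}$ (Theorem 6.4), and this range of $\rho$ is best possible.

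## 2. Related Work

The algorithm of [Mishra et al. 08] counts the neighbors that a vertex shares with the champion. The term $\rho$ enters (1.1) because some shared neighbors lie outside the cluster. We first separate the champion's neighbors inside the cluster from those outside, and only then count.

In [Arora et al. 12], all clusters are listed in time $n^{O(\log n)}$ for fixed $\alpha<\beta$. That paper also finds communities by sampling a neighborhood, classifying vertices against the sample, and correcting the result. For $\beta=1$ its clique algorithm essentially gives a randomized version of the first row of our table. For communities that are not cliques, its polynomial-time algorithms work in models that restrict the ties of every vertex.

A similar method was found independently in [Balcan et al. 13], where it is used to list *self-determined communities* in polynomial time. These include the $(\alpha,\beta)$-clusters in which every member is a $\rho$-champion. The sampling argument in Proposition 4.3 comes from these two papers. What we add there is the inequality that lets it work with only one champion.

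As for lower bounds, [Balcan et al. 13] gives graphs with $n^{\Omega(\log n)}$ clusters when $\beta=1$ and $\alpha$ is close to 1. In [Rubinstein 17], detecting a cluster is shown to need quasi-polynomial time under ETH, for all fixed $0<\alpha<\beta$. Neither result concerns champions. Our hardness proof below the threshold is a reduction from Rubinstein's theorem. Our counting examples use the classical symplectic polar spaces; see [Brouwer et al. 89].

Our deterministic algorithms use the weak regularity method of [Frieze and Kannan 99], for which deterministic quadratic-time algorithms were given in [Dellamonica et al. 15] and [Fox et al. 19]. The count at the threshold uses two familiar devices: counting by entropy with coordinates exposed in random order, as in [Radhakrishnan 97], and the union bound behind Occam's razor [Blumer et al. 87]. We know of no earlier treatment of the threshold case.

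## 3. Preliminaries

This section fixes notation and states the results that we take from the literature.

### 3.1. Notation

Graphs $G=(V,E)$ are undirected and are given by adjacency lists. As in [Mishra et al. 08], every vertex has a self-loop, so $v$ belongs to its neighborhood $\Gamma(v)$. We write $n=|V|$, $m=|E|\ge n$, and $\Delta=\max_v|\Gamma(v)|$. The symmetric difference of $X$ and $Y$ is $X\oplus Y$, and $\mathbf 1_X$ is the indicator vector of $X$. Entropy $H$ is measured with natural logarithms, and $H_2(p)$ is the entropy of a bit with mean $p$.

### 3.2. Clusters and Champions

**Definition 3.1.** A nonempty set $C\subseteq V$ is an *$(\alpha,\beta)$-cluster* if $|\Gamma(v)\cap C|\ge\beta|C|$ for all $v\in C$ and $|\Gamma(v)\cap C|\le\alpha|C|$ for all $v\notin C$. A vertex $c\in C$ is a *$\rho$-champion* of $C$ if $|\Gamma(c)\setminus C|\le\rho|C|$.

A *championed cluster* is an $(\alpha,\beta)$-cluster with a $\rho$-champion. Unless stated otherwise, $0<\alpha<\beta\le1$ and $\rho\ge0$ are fixed rationals, and asymptotic notation may depend on them. We exclude $\alpha=0$, for which a cluster is a union of at most $1/\beta$ connected components.

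### 3.3. Known Results

**Theorem 3.2.** ([Arora et al. 12]; see [Rubinstein 17, Section 1] for this form.) *For fixed $\alpha<\beta$, all $(\alpha,\beta)$-clusters can be listed in time $n^{O(\log n)}$.*

**Theorem 3.3.** [Rubinstein 17, Theorem 1.2] *There is a function $\epsilon=\epsilon(n)=o(1)$ such that, under ETH, time $n^{\tilde\Omega(\log n)}$ is needed to distinguish graphs that have an $(\epsilon,1)$-cluster from graphs that have no $(x,x+\epsilon)$-cluster for any $x\in[0,1]$.*

**Theorem 3.4.** [Fox et al. 19, Theorem 2.1 of the arXiv version] *Given $0<\epsilon<1$ and $W\in[-1,1]^{d\times d}$, a deterministic algorithm finds, in time $\epsilon^{-O(1)}d^2$, index sets $A_i,B_i$ and numbers $c_i=\pm\epsilon^8/300$, for $1\le i\le r=O(\epsilon^{-16})$, such that $W-\sum_i c_i\mathbf 1_{A_i}\mathbf 1_{B_i}^{\mathsf T}$ has spectral norm at most $\epsilon d$.*

**Theorem 3.5.** [Williams 05] *Under SETH, for no $\epsilon>0$ can one decide in time $\nu^{2-\epsilon}w^{O(1)}$ whether two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^w$ of size $\nu$ contain orthogonal vectors $x\in\mathcal A$ and $y\in\mathcal B$.*

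## 4. Combinatorics of Championed Clusters

In this section we bound the number of clusters that one vertex can champion. We assume $\beta\ge\frac{1+\alpha}2$ and put

$$\lambda=\frac{2\beta-1+\alpha}{2\beta},\qquad g=\frac{2\beta-1-\alpha}{2\beta},\qquad R=1+\frac\rho\beta .$$

Then $0<\lambda<1$ and $0\le g<\frac12$, with $g=0$ exactly at the threshold.

### 4.1. The Part of a Cluster That Its Champion Sees

For a cluster $C$ with $\rho$-champion $c$, we always write

$$s=|C|,\qquad N=\Gamma(c),\qquad d=|N|,\qquad S=C\cap N,\qquad T=C\setminus N.$$

Since $\beta s\le|S|\le s$ and $d\le|S|+\rho s$, we have

$$d\le R|S|\qquad\text{and}\qquad \beta s\le d\le(1+\rho)s.$$

Define the *score* of a vertex $v$ with respect to a set $X$ by

$$h_X(v)=|\Gamma(v)\cap X|-\lambda|X|.$$

Each element of $X$ contributes $1-\lambda$ or $-\lambda$, so

$$|h_X(v)-h_Y(v)|\le|X\oplus Y|.\tag{4.1}$$

Say that a vertex $t$ *errs on* $v$ if $v\in\Gamma(t)\oplus C$. Let $e(v)$ be the number of vertices of $T$ that err on $v$.

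**Lemma 4.1.** *If $v\in C$, then $h_S(v)\ge g|S|+e(v)$. If $v\notin C$, then $h_S(v)\le-g|S|-e(v)$.*

**Proof.** A member $v$ has at most $(1-\beta)s$ non-neighbors in $C$, and $e(v)$ of them lie in $T$. Hence

$$h_S(v)=(1-\lambda)|S|-|S\setminus\Gamma(v)|\ge(1-\lambda)|S|-(1-\beta)s+e(v).\tag{4.2}$$

A nonmember $v$ has at most $\alpha s$ neighbors in $C$, and $e(v)$ of them lie in $T$. Hence

$$h_S(v)\le\alpha s-\lambda|S|-e(v).\tag{4.3}$$

Now use $s\le|S|/\beta$ and the identities $1-\lambda-\frac{1-\beta}\beta=g=\lambda-\frac\alpha\beta$. □

The lemma does not involve $\rho$, and the score does not involve $s$. Put $\Phi(X)=\{v\in V:h_X(v)>0\}$. From (4.1) we obtain the following.

**Corollary 4.2.** *If $g>0$ and $|X\oplus S|<g|S|$, then $\Phi(X)=C$.*

### 4.2. Bounding the Number of Clusters above the Threshold

Suppose that $g>0$, and let

$$k=\left\lceil\frac{\ln(2R/g)}{2g^2}\right\rceil,\qquad Q=2R^k.$$

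For fixed $\alpha$ and $\beta$ we have $Q\le2^{O(\log^2(\rho+2))}$, uniformly in $\rho$. A *trial at $c$* draws $k$ vertices independently and uniformly from $N$. It forms the set $X$ of vertices of $N$ that are adjacent to more than $\lambda k$ of the draws, and returns $\Phi(X)$.

**Proposition 4.3.** *Let $\beta>\frac{1+\alpha}2$ and let $\rho\ge0$ be arbitrary. A trial at $c$ returns each cluster that $c$ $\rho$-champions with probability at least $1/Q$. Consequently, a graph has at most $Qn$ championed clusters.*

**Proof.** Fix such a cluster $C$. With probability at least $R^{-k}$, all draws lie in $S$. Conditioned on this event, they are independent and uniform in $S$. By Lemma 4.1, a vertex $v\in N$ is then adjacent to each draw with probability at least $\lambda+g$ if $v\in S$, and at most $\lambda-g$ otherwise. Hoeffding's inequality gives

$$\mathbb E|X\oplus S|\le d\exp(-2g^2k)\le R|S|\cdot\frac g{2R}=\frac{g|S|}2 .$$

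By Markov's inequality and Corollary 4.2, the trial returns $C$ with conditional probability at least $\frac12$. A trial returns only one set, so $c$ champions at most $Q$ clusters. □

For fixed $\rho$ the bound has the right order, since $n$ isolated vertices form $n$ clusters with 0-champions.

### 4.3. Bounding the Number of Clusters at the Threshold

Now let $\alpha=2\beta-1$. Then $\beta<1$, $g=0$, and $\lambda=\alpha/\beta$. Members have nonnegative scores and nonmembers have nonpositive scores, but no gap separates them. We use instead the term $e(v)$ in Lemma 4.1, which says that few vertices of $T$ err on a vertex whose score is near zero.

The *witnesses* of $C$ are the vertices of $T$. If $T$ is empty, we take $c$ as the only witness. Put

$$\kappa=\min(\lambda,1-\lambda),\qquad K=\frac{1+\rho}{\kappa(1-\beta)}\ge1.$$

**Lemma 4.4.** *Let $\beta=\frac{1+\alpha}2$. For every $v\in V$, a uniformly random witness errs on $v$ with probability at most $K|h_S(v)|/d$.*

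**Proof.** Let $u=|S|-\beta s\ge0$, so that $|T|+u=(1-\beta)s$. We have $(1-\lambda)\beta=1-\beta$ and $\lambda\beta=\alpha$. Thus (4.2) reads $h_S(v)\ge(1-\lambda)u+e(v)$, and (4.3) reads $h_S(v)\le-\lambda u-e(v)$. In both cases $|h_S(v)|\ge\kappa(e(v)+u)$.

The probability of error is at most $(e(v)+u)/(|T|+u)$. For $T\neq\emptyset$ this follows from $e(v)\le|T|$, and for $T=\emptyset$ the fraction equals 1. The probability is therefore at most $|h_S(v)|/(\kappa(1-\beta)s)$. Finally, $d\le(1+\rho)s$. □

In particular, no witness errs on a vertex of score zero. So for every witness $t$,

$$C=\{v:h_S(v)>0\}\cup\{v\in\Gamma(t):h_S(v)=0\}.\tag{4.4}$$

We also need a version of this rule for approximate scores. For $z:N\to\mathbb R$, a set $Y$, and $r\ge0$, let

$$\Psi(z,Y,r)=\{v\in N:z(v)>r\}\cup\{v\in N\cap Y:|z(v)|\le r\}.$$

If $|z(v)-h_S(v)|\le r<|z(v)|$, then $h_S(v)$ is nonzero and has the sign of $z(v)$, so $\Psi$ classifies $v$ correctly. Hence, for $v\in N$ with $|z(v)-h_S(v)|\le r$,

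$$v\in\Psi(z,Y,r)\oplus S\quad\Longrightarrow\quad|h_S(v)|\le2r\ \text{ and }\ v\in Y\oplus S.\tag{4.5}$$

We will show that a single witness carries almost all the information about a cluster. The next lemma does this for one bit.

**Lemma 4.5.** *For every $\eta\in(0,1)$ there is an $\epsilon\in(0,\frac12)$ with the following property. If $x,y$ are random bits and $\Pr[y\ne x\mid x]\le\epsilon$ for each possible value of $x$, then*

$$H(x\mid y)\le\eta\,\bigl(H(x)+\Pr[y\ne x]\bigr).$$

**Proof.** The claim is trivial if $x$ is constant. By symmetry, assume $0<p=\Pr[x=1]\le\frac12$. Choose $p_0\in(0,\frac12)$ with $2+\ln(2/\eta)\le\frac\eta2\ln(1/p_0)$. Then choose $0<\epsilon\le\eta/2$ with $H_2(\epsilon)\le\eta H_2(p_0)$.

If $p>p_0$, then $H(x\mid y)\le H_2(\epsilon)\le\eta H(x)$ by Fano's inequality.

Suppose that $p\le p_0$. Every conditional distribution $q$ satisfies $H(x\mid y)\le\mathbb E[-\ln q(x\mid y)]$. Take $q(1\mid0)=p$ and $q(1\mid1)=\eta/2$, and use $-\ln(1-a)\le2a$ for $0\le a\le\frac12$. The outcomes $(x,y)=(1,0),(0,0),(1,1),(0,1)$ give, in this order,

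$$H(x\mid y)\le\epsilon p\ln\frac1p+2p+p\ln\frac2\eta+\eta\Pr[y\ne x].$$

The first three terms sum to at most $\eta p\ln(1/p)\le\eta H(x)$. □

**Proposition 4.6.** *If $\beta=\frac{1+\alpha}2$, then a vertex $\rho$-champions at most $n^{1+o(1)}$ clusters. Consequently, a graph has at most $n^{2+o(1)}$ championed clusters.*

**Proof.** Fix $\eta\in(0,1)$, take $\epsilon$ from Lemma 4.5, and put $M=5K/\epsilon$. Choose an integer $k$ so large that $p=9Kk^{-1/3}$ satisfies $p\le\frac12$ and $MH_2(p)\le\eta$. These constants do not depend on the graph.

Let $\mathcal F$ be the family of clusters championed by $c$, assumed nonempty, and let $L=\ln|\mathcal F|$. We prove that

$$L\le\ln n+k+\eta(2+15K)L.\tag{4.6}$$

Since $\eta$ is arbitrary and $K$ does not depend on it, this implies the proposition. We may assume $L\ge k+1$.

Choose $C$ uniformly from $\mathcal F$, and then choose a uniformly random witness $t$ of $C$. Let $\ell=\lceil\max(M,5d)L\rceil$ and $r_i=5Ld/i$. Given a sequence $v_1,\dots,v_\ell$ in $N$, let the bit $x_i$ indicate that $v_i\in C$, and let $y_i$ indicate that $v_i\in\Gamma(t)$. Let $\mathcal E_i$ be the event that $y_i\ne x_i$ and $|h_S(v_i)|\le r_i$. Define

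$$z(v)=\frac dk\sum_{j=1}^kx_j\bigl(\mathbf 1_{\Gamma(v)}(v_j)-\lambda\bigr),$$

and let $\hat x_i$ indicate that $v_i\in\Psi(z,\Gamma(t),dk^{-1/3})$. For a fixed sequence, $\hat x_i$ is a function of $t$ and $x_1,\dots,x_k$.

*Choosing the sequence.* We claim that some sequence has the following three properties, in which probabilities are over $(C,t)$.

1. For $1\le i\le\ell+1$, if $C,C'\in\mathcal F$ agree on $v_1,\dots,v_{i-1}$, then $|S\oplus S'|\le r_i$, where $S'=C'\cap N$.
2. $\sum_{i\le\ell}\Pr[\mathcal E_i]\le15KL$.
3. The average of $\Pr[\hat x_i\ne x_i]$ over $k<i\le ML$ is at most $p$.

Draw the $v_i$ uniformly from $N$, independently of each other and of $(C,t)$.

Suppose that a pair with $D=|S\oplus S'|\ge1$ violates property 1 at index $i$. Then $i-1>5Ld/D-1\ge4Ld/D$, so the first $\lceil4Ld/D\rceil$ draws all miss $S\oplus S'$. This has probability at most $\exp(-4L)$. There are at most $\exp(2L)$ pairs, so property 1 fails with probability at most $\exp(-2L)<\frac13$.

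For property 2, fix $C$ and $v\in N$, and let $\mu=|h_S(v)|$. If $\mu=0$, then $t$ never errs on $v$. Otherwise, at most $5Ld/\mu$ indices have $r_i\ge\mu$. For each of them, Lemma 4.4 shows that the probability that $v_i=v$ and $t$ errs on $v$ is at most $K\mu/d^2$. Summing over these indices and the $d$ choices of $v$, we find that the sum in property 2 has expectation at most $5KL$. So property 2 fails with probability at most $\frac13$.

For property 3, let $i>k$. Given $C$ and $v_i$, the value $z(v_i)$ is an average of $k$ independent variables with mean $h_S(v_i)$ and absolute value at most $d$. By Chebyshev's inequality, it differs from its mean by more than $dk^{-1/3}$ with probability at most $k^{-1/3}$. By (4.5), the only other way to have $\hat x_i\ne x_i$ is that $|h_S(v_i)|\le2dk^{-1/3}$ and $t$ errs on $v_i$. By Lemma 4.4 this has probability at most $2Kk^{-1/3}$. The two probabilities sum to at most $p/3$, so property 3 fails with probability at most $\frac13$. The claim follows.

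*Bounding the entropy.* Fix a sequence with the three properties. Since $r_{\ell+1}<1$, the bits $x_1,\dots,x_\ell$ determine $S$. By (4.4), $S$ and $t$ determine $C$. Writing $x_{<i}=(x_1,\dots,x_{i-1})$, we get

$$L=H(C)\le\ln n+\sum_{i=1}^\ell H(x_i\mid x_{<i},t).$$

The terms with $i\le k$ sum to at most $k$. By Fano's inequality, property 3, and the concavity of $H_2$, the terms with $k<i\le ML$ sum to at most $ML\,H_2(p)\le\eta L$.

Now let $i>ML$, and condition on a value $\xi$ of $x_{<i}$ under which $x_i$ is not constant. For every $C$ consistent with $\xi$ there is a $C'$ consistent with $\xi$ that disagrees with $C$ on $v_i$. One of $h_S(v_i)$ and $h_{S'}(v_i)$ is nonnegative and the other is nonpositive. By (4.1) and property 1,

$$|h_S(v_i)|\le|h_S(v_i)-h_{S'}(v_i)|\le r_i.$$

Thus, under the conditioning, $\mathcal E_i$ is simply the event $y_i\ne x_i$. Moreover, $x_{<i}$ depends only on $C$, so $t$ is still a uniform witness of $C$. Lemma 4.4 gives $\Pr[y_i\ne x_i\mid C]\le Kr_i/d\le5K/M=\epsilon$ for every consistent $C$. As $y_i$ is a function of $t$, Lemma 4.5 yields

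$$H(x_i\mid x_{<i}=\xi,\,t)\le\eta\bigl(H(x_i\mid x_{<i}=\xi)+\Pr[\mathcal E_i\mid x_{<i}=\xi]\bigr).$$

This also holds when $x_i$ is constant under $\xi$, because the left side is then zero. Average over $\xi$ and sum over $i>ML$. By the chain rule and property 2, these terms contribute at most $\eta(L+15KL)$. Adding the three ranges of $i$ proves (4.6). □

## 5. Limits on Gaps and Champions

In this section we show that the gap between $\alpha$ and $\beta$ cannot be reduced further, and we determine how weak a champion may be. Constructions are padded with isolated vertices when exactly $n$ vertices are needed.

### 5.1. The Gap between Internal Density and External Sparsity

We begin with the lower bound that matches Proposition 4.6.

**Proposition 5.1.** *If $\beta=\frac{1+\alpha}2$, then there are graphs with $\Omega(n^2)$ clusters that have 0-champions.*

**Proof.** Fix an integer $s>0$ such that $a=\alpha s$ and $b=(1-\beta)s$ are integers. Then $a+b=\beta s$ and $a+2b=s$. Take $\lfloor(n-a)/b\rfloor$ disjoint cliques $B_i$ of size $b$, and add a set $U$ of $a$ vertices adjacent to each other and to all the cliques.

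For $i\ne j$, the set $U\cup B_i\cup B_j$ has size $s$. Its members have at least $a+b$ neighbors in it, and other vertices have at most $a$. Every vertex of $B_i$ is a 0-champion. □

Below the threshold, there is room to replace one of the two cliques by a cluster of another graph. For a prime $q$, let $J_{q,k}$ be the symplectic graph on $\mathbb F_q^k\times\mathbb F_q^k$, in which $(x,y)$ and $(x',y')$ are adjacent when $x\cdot y'=x'\cdot y$. The following is a standard property of its maximal isotropic subspaces.

**Lemma 5.2.** *The graph $J_{q,k}$ has at least $q^{k(k+1)/2}$ distinct $(1/q,1)$-clusters of size $q^k$.*

**Proof.** For each symmetric $k\times k$ matrix $A$, consider $\{(x,Ax):x\in\mathbb F_q^k\}$. A vertex $(x',y')$ is adjacent to $(x,Ax)$ exactly when $x\cdot(y'-Ax')=0$. This holds for all $x$ if $y'=Ax'$, and for a $1/q$ fraction of them otherwise. □

Suppose that $\beta<\frac{1+\alpha}2$. At $\tau=2\alpha/(1-\alpha)$ we have

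$$\frac{\tau+1}{\tau+2}=\frac{1+\alpha}2>\beta,\qquad\frac\tau{\tau+2}=\alpha,\qquad\frac\tau{\tau+1}=\frac{2\alpha}{1+\alpha}>\alpha.$$

Fix a slightly smaller rational $\tau>0$. Then there are a rational $\delta\in(0,1)$ and an integer $b_0$ such that for all $b\ge b_0$ and $a=\lceil\tau b\rceil$,

$$\frac{a+b}{a+2b}\ge\beta,\qquad\frac{a+\delta b}{a+2b}\le\alpha,\qquad\frac a{a+b}>\alpha,\qquad(\beta-\alpha)a\ge2.\tag{5.1}$$

Given a graph $G_0$ and $b\ge b_0$, define $G_0[b]$ as follows. Take the disjoint union of $G_0$, a clique $B$ of size $b$, and a set $P$ of $\lceil(a+2)/\beta\rceil$ isolated vertices. Then add a set $U$ of $a$ vertices adjacent to each other and to everything else.

If $D$ is a $(\delta,1)$-cluster of size $b$ in $G_0$, then $U\cup B\cup D$ has size $a+2b$. Its members have at least $a+b$ neighbors in it, and other vertices have at most $a+\delta b$. By (5.1) it is an $(\alpha,\beta)$-cluster of $G_0[b]$, and every vertex of $B$ is a 0-champion.

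**Proposition 5.3.** *If $\beta<\frac{1+\alpha}2$, then for every $\rho\ge0$ the maximum number of championed clusters in an $n$-vertex graph is $n^{\Theta(\log n)}$.*

**Proof.** The upper bound is Theorem 3.2. For the lower bound, fix a prime $q\ge1/\delta$. For large $k$, the graph $J_{q,k}[q^k]$ has $O(q^{2k})$ vertices. By Lemma 5.2, it has at least $q^{k(k+1)/2}$ clusters with 0-champions. Take $k=\frac12\log_qn-O(1)$. □

The same construction shows that finding even one cluster is hard.

**Proposition 5.4.** *Let $\beta<\frac{1+\alpha}2$ and $\rho\ge0$. Under ETH, deciding whether a graph has a championed cluster requires time $n^{\tilde\Omega(\log n)}$.*

**Proof.** Let $G_0$ be an $n$-vertex instance of the problem in Theorem 3.3, with $n$ so large that $\epsilon\le\min(\delta,1-\delta,(\beta-\alpha)/2)$. First search exhaustively, in polynomial time, for a $(\delta,1)$-cluster of size less than $b_0$. If there is one, then $G_0$ is a positive instance. Otherwise, form the graphs $G_0[b]$ for $b_0\le b\le n$, each with $O(n)$ vertices. If $G_0$ has an $(\epsilon,1)$-cluster, then one of these graphs has a cluster with a 0-champion.

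Conversely, let $C$ be any $(\alpha,\beta)$-cluster of some $G_0[b]$, and let $s=|C|$. The vertices of $U$ are adjacent to all of $C$, so $U\subseteq C$. A vertex of $P$ therefore has $a+1$ neighbors in $C$ if it is a member, and $a$ otherwise. If $P\subseteq C$, then $a+1\ge\beta|P|\ge a+2$, which is impossible. So some vertex of $P$ is a nonmember, and $a\le\alpha s$. Since $(\beta-\alpha)s\ge2$, we get $a+1<\beta s$, and so $C\cap P=\emptyset$.

The set $D=C\cap V(G_0)$ is nonempty, for otherwise $a\le\alpha s\le\alpha(a+b)$, contrary to (5.1). Every vertex of $G_0$ outside $D$ has at most $\alpha s-a$ neighbors in $D$. Every vertex of $D$ has at least $\beta s-a-1$ neighbors in $D$, even if its loop is not counted. These two bounds differ by at least $(\beta-\alpha)s/2\ge\epsilon|D|$. Hence $D$ is an $(x,x+\epsilon)$-cluster of $G_0$, where $x=(\alpha s-a)/|D|\in[0,1]$.

Thus at most $n$ instances of our problem, each with $O(n)$ vertices, decide the problem of Theorem 3.3. □

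### 5.2. Weak Champions

Above the threshold, the dependence on $\rho$ in Proposition 4.3 is optimal up to the constant in the exponent.

**Proposition 5.5.** *Fix $\alpha,\beta$ with $\beta>\frac{1+\alpha}2$. There is a constant $\rho_0$ such that for $\rho_0\le\rho\le\sqrt n$, the maximum number of championed clusters in an $n$-vertex graph is $n\,2^{\Theta(\log^2\rho)}$. The implied constants depend only on $\alpha$ and $\beta$.*

**Proof.** The upper bound is Proposition 4.3. For the lower bound, fix a prime $q\ge1/\alpha$, let $k=\lfloor\log_q\rho\rfloor$, and take $\lfloor n/q^{2k}\rfloor\ge n/(2q^{2k})$ disjoint copies of $J_{q,k}$. The sets of Lemma 5.2 are $(\alpha,\beta)$-clusters. Every degree is at most $q^{2k}\le\rho q^k$, so all their members are $\rho$-champions. There are at least $\frac n2q^{k(k-3)/2}$ of them. □

The maximum number is nondecreasing in $\rho$. Above the threshold it is therefore polynomial in $n$ exactly when $\rho\le2^{O(\sqrt{\log n})}$.

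## 6. Finding Championed Clusters

We now give a deterministic algorithm for $\beta>\frac{1+\alpha}2$, using the notation of Section 4. By Corollary 4.2, it is enough to approximate $S$. Although $N$ has $2^d$ subsets, their score functions on $N$ are approximated by a list of constant length.

**Lemma 6.1.** *Let $\beta\ge\frac{1+\alpha}2$, and fix a rational $\epsilon\in(0,1)$. Given $c$, one can compute deterministically, in time $O(d\Delta)$, a list $Z(c,\epsilon)$ of $O(1)$ functions on $N$ such that for every $X\subseteq N$, some $z\in Z(c,\epsilon)$ satisfies*

$$\sum_{v\in N}|z(v)-h_X(v)|\le\epsilon d^2.$$

**Proof.** Let $W$ be the adjacency matrix of the graph induced on $N$, with $\lambda$ subtracted from every entry. It can be built in time $O(d\Delta)$, and $W\mathbf 1_X$ is the restriction of $h_X$ to $N$. Apply Theorem 3.4 with $\epsilon/2$ to obtain $W'=\sum_{i\le r}c_i\mathbf 1_{A_i}\mathbf 1_{B_i}^{\mathsf T}$, where $r=O(1)$ and $|c_i|\le1$. Then

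$$\|(W-W')\mathbf 1_X\|_1\le\sqrt d\cdot\frac{\epsilon d}2\cdot\sqrt d=\frac{\epsilon d^2}2 .$$

List all functions $\sum_ic_i\xi_i\mathbf 1_{A_i}$ in which each $\xi_i\in[0,d]$ is a multiple of $\epsilon d/(2r)$. (If $r=0$, list the zero function.) We have $W'\mathbf 1_X=\sum_ic_i|B_i\cap X|\mathbf 1_{A_i}$. Rounding each $|B_i\cap X|$ down gives a listed function within $\ell_1$-distance $\epsilon d^2/2$ of $W'\mathbf 1_X$. □

**Algorithm 1.** (Deterministic clustering when $\beta>\frac{1+\alpha}2$.)

1. Input: $G$. Set $\epsilon=g^2/(2R^2)$.
2. For each $c\in V$ and each $z\in Z(c,\epsilon)$:
   - (a) Set $X=\{v\in\Gamma(c):z(v)>0\}$ and $C=\Phi(X)$.
   - (b) If $|C|\le|\Gamma(c)|/\beta$, test whether $C$ is an $(\alpha,\beta)$-cluster with $\rho$-champion $c$, and record it if so.
3. Output the recorded sets without repetition.

**Theorem 6.2.** *Fix rationals $0<\alpha<\beta\le1$ with $\beta>\frac{1+\alpha}2$, and any rational $\rho\ge0$. A graph has $O(n)$ $(\alpha,\beta)$-clusters with $\rho$-champions, and Algorithm 1 finds exactly these clusters in time $O(m\Delta)$. Those of a given size $s$ can be found in time $O(ns\Delta)$.*

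**Proof.** The count is Proposition 4.3, and step 2(b) ensures that only championed clusters are output. Let $C$ be a cluster with $\rho$-champion $c$, and let $z$ be the function that Lemma 6.1 provides for $S$. By Lemma 4.1, each $v\in X\oplus S$ has $|z(v)-h_S(v)|\ge g|S|$. Therefore

$$|X\oplus S|\le\frac{\epsilon d^2}{g|S|}\le\frac{\epsilon R^2|S|}g=\frac{g|S|}2 .$$

By Corollary 4.2, $\Phi(X)=C$. Since $|C|\le d/\beta$, the cluster is recorded.

For the running time, a vertex of positive score has a neighbor in $X$. So $\Phi(X)$ is found in time $O(d\Delta)$ by scanning the adjacency lists of $X$ and keeping a counter for each vertex encountered. The test in step 2(b) scans the lists of at most $d/\beta$ vertices in the same way. Summing over $c$ gives $O(m\Delta)$. The recorded sets have total size $O(m)$, so radix sorting removes repetitions in time $O(m)$.

For a given size $s$, only vertices $c$ with $d\le(1+\rho)s$ need to be tried. □

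For example, when $\alpha=0.5$ and $\beta=0.8$, the requirement $\rho<0.1$ is replaced by the requirement that $\rho$ be any constant. On graphs of bounded degree the running time is linear. On sparse graphs with vertices of very high degree the bound is nearly quadratic, and the next result shows that under SETH this cannot be avoided.

**Proposition 6.3.** *Fix $\alpha,\beta,\rho$ as in Theorem 6.2. Under SETH, for no $\epsilon>0$ can the championed clusters of every graph be listed in time $O((m\Delta)^{1-\epsilon})$.*

**Proof.** Take $\mathcal A,\mathcal B$ as in Theorem 3.5, and append zero coordinates so that $w>1/(1-\alpha)$. Let $s=\lceil(w-1)/\alpha\rceil$. Then $s>w$ and $w-1\le\alpha s<w$.

Create vertices $(i,0)$ and $(i,1)$ for $1\le i\le w$, and join two of them when their first coordinates differ. For each $x\in\mathcal A$, add a new clique $B_x$ of size $s-w$, joined to all of $I_x=\{(i,x_i):1\le i\le w\}$. For each $y\in\mathcal B$, add one vertex, joined to every $(i,0)$ and to those $(i,1)$ with $y_i=0$.

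The set $C_x=I_x\cup B_x$ is a clique of size $s$, and the vertices of $B_x$ have no neighbors outside it. A vertex $(i,1-x_i)$, or a vertex of $B_{x'}$ with $x'\ne x$, has at most $w-1$ neighbors in $C_x$. The vertex for $y$ has $w-\sum_ix_iy_i$ neighbors in $C_x$. Hence $C_x$ is a championed cluster if and only if $x$ is orthogonal to no $y\in\mathcal B$.

A list of the championed clusters therefore decides the instance. Since $m=O(\nu w^2)$ and $\Delta=O(\nu w)$, the stated running time would contradict Theorem 3.5. □

### 6.1. Lifting the Assumption That ρ Is Constant

The constant in Theorem 6.2 grows quickly with $\rho$. Random trials achieve the dependence of Proposition 5.5. Let $\omega$ denote the exponent of matrix multiplication.

**Theorem 6.4.** *Fix $\alpha,\beta$ with $\beta>\frac{1+\alpha}2$, and let $\rho\ge0$ be part of the input. There is a randomized algorithm that outputs only championed clusters, outputs all of them with probability at least $1-1/n$, and runs in time*

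$$2^{O(\log^2(\rho+2))}\cdot\min\bigl(m\Delta,\;n^{\omega+o(1)}\bigr)\log n .$$

**Proof.** Take $k$ and $Q$ from Section 4.2, and run $\lceil Q\ln(Qn^2)\rceil$ rounds. In each round, perform one trial at every vertex and test the result as in step 2(b). By Proposition 4.3, there are at most $Qn$ championed clusters, and each is missed with probability at most $1/(Qn^2)$.

With adjacency lists, a trial and its test cost $O((k+d)\Delta)$, so a round costs $O(km\Delta)$. Alternatively, the neighbor counts needed in a round come from three products of the adjacency matrix with $n\times n$ matrices. In these matrices, column $c$ holds, respectively, the multiplicities of the draws at $c$, the vector $\mathbf 1_X$, and the vector $\mathbf 1_{\Phi(X)}$. Repetitions are removed as before. □

### 6.2. Lifting the Strict Inequality

At the threshold, (4.4) requires $S$ exactly. We obtain it by guessing three witnesses. Their majority vote is reliable enough that each application of $\Psi$ halves our bound on the distance to $S$.

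**Algorithm 2.** (Deterministic clustering when $\beta=\frac{1+\alpha}2$.)

1. Input: $G$. Set $\epsilon=1/(4\cdot10^4K^4)$.
2. For each $c\in V$, each $(t_1,t_2,t_3)\in V^3$, and each $z\in Z(c,\epsilon)$:
   - (a) Let $Y$ consist of the vertices of $\Gamma(c)$ that lie in $\Gamma(t_i)$ for at least two indices $i$. Set $r=|\Gamma(c)|/(100K^2)$ and $f=z$.
   - (b) Repeat $X\leftarrow\Psi(f,Y,r)$, $f\leftarrow h_X$, $r\leftarrow r/2$, until $r<1$.
   - (c) Set $C=\Phi(X)\cup\{v\in\Gamma(t_1):h_X(v)=0\}$. Record $C$ if it is an $(\alpha,\beta)$-cluster with $\rho$-champion $c$.
3. Output the recorded sets without repetition.

**Theorem 6.5.** *Fix rationals $0<\alpha<1$ and $\rho\ge0$, and let $\beta=\frac{1+\alpha}2$. Algorithm 2 finds exactly the $(\alpha,\beta)$-clusters with $\rho$-champions, in time $O(n^6\log n)$.*

**Proof.** There are $O(n^4)$ choices in step 2, and each costs $O(n^2\log n)$. It remains to show that a cluster $C$ with $\rho$-champion $c$ is recorded.

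For $j\ge0$, put $r_j=2^{-j}d/(100K^2)$, and let $b_j$ be the number of $v\in Y\oplus S$ with $|h_S(v)|\le2r_j$. Choose $t_1,t_2,t_3$ to be independent uniform witnesses of $C$. A vertex of $N$ lies in $Y\oplus S$ only if at least two of them err on it. By Lemma 4.4 and Markov's inequality,

$$\mathbb E\,b_j\le3d\left(\frac{2Kr_j}d\right)^2,\qquad\Pr\left[b_j>\frac{r_j}4\right]\le\frac{48K^2r_j}d=0.48\cdot2^{-j}.$$

These probabilities sum to less than 1. So some triple of witnesses has $b_j\le r_j/4$ for every $j$. Consider this triple, together with the function $z$ that Lemma 6.1 provides for $S$.

Number the passes of step 2(b) from 0. We claim that $|X\oplus S|\le r_{j+1}$ after pass $j$. Since $\epsilon d^2=r_0^2/4$, at most $r_0/4$ vertices have $|z(v)-h_S(v)|>r_0$. By (4.5), pass 0 misclassifies at most $r_0/4+b_0\le r_1$ vertices. For $j\ge1$, the induction hypothesis and (4.1) give $|f(v)-h_S(v)|\le r_j$ for all $v\in N$ at the start of pass $j$. By (4.5), this pass misclassifies at most $b_j\le r_{j+1}$ vertices.

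The loop stops when $r_{j+1}<1$, so it ends with $X=S$. By (4.4), step 2(c) records $C$. □

## 7. Summary and Future Work

For fixed rational parameters with $\alpha>0$, the championed clusters of every graph can be listed in polynomial time if and only if $\beta\ge\frac{1+\alpha}2$. Their maximum number is linear above this threshold, $n^{2+o(1)}$ at it, and $n^{\Theta(\log n)}$ below it. The value of the constant $\rho$ affects neither the threshold nor these orders of growth.

Several quantitative questions remain. At the threshold, we do not know whether $n^{2+o(1)}$ can be replaced by $O(n^2)$, and the running time of Algorithm 2 is far above the size of its output. Above the threshold, our constants grow at least exponentially in $1/g$ for fixed $\rho>0$, and we have not tested the algorithms on real networks. It would be useful to determine the best dependence on the gap, and to learn how many trials such networks need in practice.

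## References

[Arora et al. 12] S. Arora, R. Ge, S. Sachdeva, and G. Schoenebeck. "Finding Overlapping Communities in Social Networks: Toward a Rigorous Approach." In *Proceedings of the ACM Conference on Electronic Commerce*, pp. 37–54, 2012. arXiv:1112.1831.

[Balcan et al. 13] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, and S.-H. Teng. "Finding Endogenously Formed Communities." In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, pp. 767–783, 2013. arXiv:1201.4899.

[Blumer et al. 87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. "Occam's Razor." *Information Processing Letters* 24 (1987), 377–380.

[Brouwer et al. 89] A. E. Brouwer, A. M. Cohen, and A. Neumaier. *Distance-Regular Graphs*. Berlin: Springer, 1989.

[Dellamonica et al. 15] D. Dellamonica, S. Kalyanasundaram, D. M. Martin, V. Rödl, and A. Shapira. "An Optimal Algorithm for Finding Frieze–Kannan Regular Partitions." *Combinatorics, Probability and Computing* 24 (2015), 407–437.

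[Fox et al. 19] J. Fox, L. M. Lovász, and Y. Zhao. "A Fast New Algorithm for Weak Graph Regularity." *Combinatorics, Probability and Computing* 28 (2019). arXiv:1801.05037.

[Frieze and Kannan 99] A. Frieze and R. Kannan. "Quick Approximation to Matrices and Applications." *Combinatorica* 19 (1999), 175–220.

[Mishra et al. 08] N. Mishra, R. Schreiber, I. Stanton, and R. E. Tarjan. "Finding Strongly Knit Clusters in Social Networks." *Internet Mathematics* 5:1–2 (2008), 153–172.

[Radhakrishnan 97] J. Radhakrishnan. "An Entropy Proof of Bregman's Theorem." *Journal of Combinatorial Theory, Series A* 77 (1997), 161–164.

[Rubinstein 17] A. Rubinstein. "Detecting Communities Is Hard (and Counting Them Is Even Harder)." In *Proceedings of Innovations in Theoretical Computer Science*, 2017. arXiv:1611.08326.

[Williams 05] R. Williams. "A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications." *Theoretical Computer Science* 348 (2005), 357–365.
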